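# Sharp Estimation Error Bounds for Decentralized Detection using Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint learning of sensor quantizers and a kernel-based fusion rule from labeled samples. Nguyen, Wainwright and Jordan bounded the optimal risk of such a system between two different empirical quantities, with error terms that grow with the number of sensors and of quantization levels. We replace the two quantities by one. We then determine the worst-case estimation error up to universal constants, at every sample size, for every fusion kernel that is a function of Hamming distance. The answer is an explicit function of the spectral tails of the kernel. For normalized count kernels of fixed order, it depends neither on the number of sensors nor on the number of quantization levels, in contrast to the bounds supplied by the theory of learning kernels. We also give a matching minimax lower bound for the hinge loss.

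## 1 Introduction

In decentralized detection, each of several sensors compresses its observation into a short message, and a fusion center chooses between hypotheses on the basis of these messages. The classical theory takes the joint distribution of observations and hypothesis to be known [19]. When only labeled samples are available, the quantizers must be learned together with the fusion rule. This paper asks how much data that requires.

More concretely, consider $S$ sensors, each mapping one of $M$ observations to one of $L$ messages. The fusion rule lies in the ball of radius $B$ of a reproducing kernel Hilbert space, whose kernel is bounded by $\kappa^2$. This model is due to Nguyen, Wainwright and Jordan [11]. Their main theorem (Theorem 8) bounds the optimal surrogate risk from above by an empirical optimum over deterministic quantizers, and from below by the empirical optimum of a relaxation. Both bounds carry a Rademacher complexity term. With $n$ samples, their counting argument bounds the complexity of the deterministic class by a multiple of $B\kappa(MS\log L/n)^{1/4}$. Their covering argument charges an amount of order $(MS^2L\log L/n)^{1/2}$ for learning the quantizers.

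Later work on this model has treated Bayes consistency [12], sensor selection [20] and online learning [5]. Seldin and Tishby [16] analyzed the related problem of classification by grid clustering. The best rate that we know for the kernel model comes from the literature on *learning the kernel* [3, 7, 18, 21]. Each of the $L^{MS}$ deterministic quantizers induces a kernel on the observations. Hence the theorem of Cortes, Mohri and Rostamizadeh [3], or that of Hussain, Shawe-Taylor and Marchand [7], gives the rate $B\kappa\sqrt{MS\log L/n}$.

That rate is attained by a specially constructed kernel, but it is far too large for the count kernels used in [11]. We find the correct rate for *each* kernel that depends only on the Hamming distance between message vectors. Such a kernel is a nonnegative combination of interactions of orders $0,1,\dots,S$. If $T_k$ is the total weight of the orders $k$ and above, we show that the worst-case estimation error has order

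$$B\,\max_{0\le k\le S}\sqrt{T_k\,\min\Big\{1,\frac{1+kM}{n}\Big\}}.$$

The constants in the upper and lower bounds are universal. For the first- and second-order count kernels and $n\ge M$, the rate is $B\kappa\sqrt{M/n}$, which is smaller than the previous rate by a factor $\sqrt{S\log L}$.

The main difficulty is to obtain a maximum over interaction orders rather than a sum. Treating the orders separately can lose a factor $\sqrt{\log S}$, and for kernels that are not symmetric in the sensors this factor is really present. We must therefore show that a single quantizer cannot overfit at many orders at once. Our proof uses the heavy-path decomposition of Sleator and Tarjan [17], together with an entropy potential. The potential is modeled on the converse for multilevel diversity coding [14], which rests on Han's inequality [6]. Controlling a data-dependent choice by mutual information is an idea from [1, 15].

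The paper proceeds as follows. Section 2 formulates the problem and derives the bound available from earlier work. Section 3 develops the kernel-dependent bounds and contains the main theorem. Section 4 evaluates the bounds on examples, and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 Problem formulation and a simple bound

In this section we fix notation and reduce the estimation error to a Rademacher complexity. Logarithms are natural, $[m]=\{1,\dots,m\}$, and $C$ denotes a universal constant that may change from line to line. The symbol $\asymp$ denotes equality up to universal factors.

### 2.1 Formulation of the learning problem

Let $M,L\ge2$ and $S\ge1$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[M]^S\times\{-1,+1\}$ with unknown distribution $P$. The message vector $Z\in[L]^S$ is drawn from a rule $Q(z|x)=\prod_t Q^t(z^t|x^t)$. Deterministic rules are written $q(x)=(q^1(x^1),\dots,q^S(x^S))$.

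Let $K\ne0$ be a positive semidefinite kernel on $[L]^S$ with feature map $\Phi$, and put $\kappa^2=\max_zK(z,z)$. The fusion center uses $\gamma(z)=\langle w,\Phi(z)\rangle$ with $\|w\|\le B$. As in [11], $\mathcal F$ is the class of functions $x\mapsto\sum_zQ(z|x)\gamma(z)$, and $\mathcal F_0$ is the subclass with $Q$ deterministic.

Let the loss $\phi$ be $\ell$-Lipschitz on $[-B\kappa,B\kappa]$. The true and empirical $\phi$-risks are

$$\mathcal R(Q,w)=\mathbb E\,\phi(Y\gamma(Z)),\qquad \widehat{\mathcal R}(Q,w)=\frac1n\sum_{i=1}^n\sum_zQ(z|X_i)\,\phi(Y_i\gamma(z)).$$

We wish to compare

$$\mathcal R^*=\inf_{Q,w}\mathcal R(Q,w)\qquad\text{and}\qquad\widehat{\mathcal R}^*=\inf_{f\in\mathcal F_0}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$

For points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, define

$$\widehat R_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac2n\sum_{i=1}^n\sigma_if(x_i).$$

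We write $R_n(\mathcal F)$ for its expectation when the points are drawn from $P$, and $\overline R_n$ for its maximum over all choices of points.

### 2.2 A simple bound based on counting quantizers

The following lemma combines standard tools with the classical fact that deterministic rules suffice [19].

**Lemma 1.** *We have $\widehat R_n(\mathcal F)=\widehat R_n(\mathcal F_0)$ for all choices of points. Moreover, with probability at least $1-\delta$,*

$$|\mathcal R^*-\widehat{\mathcal R}^*|\;\le\;\sup_{Q,w}|\mathcal R(Q,w)-\widehat{\mathcal R}(Q,w)|\;\le\;\ell R_n(\mathcal F)+\ell B\kappa\sqrt{\frac{2\log(2/\delta)}{n}}.$$

*Proof.* Given $Q$, draw the values $q^t(m)$ independently from $Q^t(\cdot|m)$. Then $q(x)$ has law $Q(\cdot|x)$ for every $x$. Thus $\mathcal F$ lies in the convex hull of $\mathcal F_0$, which gives the first claim. Also, $\mathcal R(Q,w)$ and $\widehat{\mathcal R}(Q,w)$ are averages of $\mathcal R(q,w)$ and $\widehat{\mathcal R}(q,w)$ with the same weights. Hence $\widehat{\mathcal R}^*=\inf_{Q,w}\widehat{\mathcal R}(Q,w)$, and the supremum may be restricted to deterministic rules.

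By symmetrization and contraction [10, Ch. 4 and 6], each one-sided supremum has expectation at most $\ell R_n(\mathcal F_0)$. Changing one sample changes it by at most $2\ell B\kappa/n$. McDiarmid's inequality and a union bound finish the proof. □

Cortes et al. [3, Theorem 1] consider $p\ge2$ kernels bounded by $\kappa^2$. In our normalization, their result bounds the complexity of the union of the corresponding balls of radius $B$ by $2B\kappa\sqrt{2e\lceil\log p\rceil/n}$. Taking $p=L^{MS}$ gives

$$\overline R_n\le CB\kappa\sqrt{MS\log L/n}.\tag{1}$$

This bound uses no property of $K$ other than $\kappa$. It is the benchmark that we now improve.

## 3 Kernel-dependent bounds

We first describe the kernels to which our analysis applies. We then bound the Gaussian quadratic forms that they induce, and deduce matching upper and lower bounds on the estimation error.

### 3.1 Isotropic kernels and spectral tails

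The names that a sensor gives to its messages are arbitrary, which motivates the following definition.

**Definition 2.** *A kernel is* label-invariant *if $K(z,z')$ depends only on the set $\{t:z^t\ne z'^t\}$. It is* isotropic *if it depends only on the size $d_H(z,z')$ of this set.*

For $a,b\in[L]$, let $\rho(a,b)$ equal $1$ if $a=b$ and $-1/(L-1)$ otherwise. For $A\subseteq[S]$, put $\rho_A(z,z')=\prod_{t\in A}\rho(z^t,z'^t)$. Every label-invariant kernel has a unique expansion

$$K=\sum_{A\subseteq[S]}a_A\rho_A,\qquad a_A\ge0.\tag{2}$$

Indeed, the $\rho_A$ form a basis for the functions of the disagreement set. As matrices they are positive multiples of mutually orthogonal projections, so positive semidefiniteness forces $a_A\ge0$. The kernel is isotropic exactly when $a_A$ depends only on $|A|$.

This is the classical spectral decomposition of the Hamming scheme [4]. Kothari and Livni [8] used decompositions of this kind to learn the spectrum of a kernel on fixed inputs. In our problem the spectrum is fixed and the inputs to the kernel are learned.

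**Definition 3.** *For a label-invariant kernel, let $T_k=\sum_{|A|\ge k}a_A$ and $\nu_k=\min\{1,(1+kM)/n\}$. Its* spectral complexity *is*

$$\Psi_n=\max_{0\le k\le S}\sqrt{T_k\nu_k}.$$

Since $T_0=\kappa^2$, we always have $\kappa/\sqrt n\le\Psi_n\le\kappa$.

### 3.2 Quadratic forms and random partitions

Fix points $x_1,\dots,x_n$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Write $K[q]$ for the matrix with entries $K(q(x_i),q(x_{i'}))$, and set

$$\Gamma(K)=\mathbb E\max_q\,g^\top K[q]\,g.$$

The functional $\Gamma$ is subadditive and positively homogeneous. Rademacher averages are at most $\sqrt{\pi/2}$ times the corresponding Gaussian averages. Maximizing over $w$ and applying Jensen's inequality therefore gives

$$\widehat R_n(\mathcal F)\le\frac{B\sqrt{2\pi\,\Gamma(K)}}{n}.\tag{3}$$

For $E\subseteq[n]$, write $G(E)=\sum_{i\in E}g_i$. We use the following maximal inequality repeatedly.

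**Lemma 4.** *Let $\omega$ be independent of $g$, and let $\beta\ge1$.*

*(a) Let $W=W(g,\omega)$ be a symmetric matrix that takes at most $e^\beta$ values for each $\omega$. Then*
$$\mathbb E[g^\top Wg-\operatorname{tr}W]\le C\beta\,(\mathbb E\|W\|_F^2)^{1/2}.$$

*(b) Let $\mathcal E=\mathcal E(g,\omega)$ be a family of disjoint subsets of $[n]$ that takes at most $e^\beta$ values for each $\omega$. Then*
$$\mathbb E\sum_{E\in\mathcal E}G(E)^2\le5n+3\beta\,\mathbb E\max_{E\in\mathcal E}|E|,$$
*where an empty maximum is zero.*

*Proof.* See the Appendix. □

To remove the dependence on $L$, we use random features [13] that take only four values. We need two constructions.

First, fix three unit vectors in the plane that sum to zero, together with the negative of one of them. From these four vectors form a list of length $L$ with sum zero, using opposite pairs and, if $L$ is odd, one triple. Assign the list to $[L]$ by a uniformly random permutation. Since the list sums to zero, the resulting map $u$ satisfies

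$$\mathbb E\langle u(a),u(b)\rangle=\rho(a,b).\tag{4}$$

Second, there is a random map $h:[L]\to[4]$ with

$$\mathbb P(h(a)=h(b))=\frac{1+\rho(a,b)}2.\tag{5}$$

For $L=2$, take the identity. For $L\ge3$, the required probability for $a\ne b$ lies in $[1/4,1/2)$. It is obtained by mixing a uniformly random map with a constant map.

Let $q=q(g)$ attain the maximum in $\Gamma(\rho_A)$, and let $u_t$ be independent copies of $u$. By (4), $\rho_A[q]$ is the conditional expectation, given $g$, of the matrix with entries $\prod_{t\in A}\langle u_t(q^t(x_i^t)),u_t(q^t(x_{i'}^t))\rangle$. Given the $u_t$, this matrix takes at most $4^{M|A|}$ values. Its trace is $n$ and its Frobenius norm is at most $n$. Lemma 4(a) and the trivial bound $g^\top\rho_A[q]g\le n\|g\|^2$ yield

$$\Gamma(\rho_A)\le Cn^2\nu_{|A|}.\tag{6}$$

Summing (6) over $A$ amounts to allowing a different quantizer for each interaction. To do better, we pass to kernels defined by random partitions. Let

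$$K_k=\binom Sk^{-1}\sum_{|A|=k}\rho_A,\qquad \Pi_m(z,z')=\binom Sm^{-1}\sum_{|A|=m}\prod_{t\in A}\frac{1+\rho(z^t,z'^t)}2.$$

By (5), $\Pi_m(z,z')$ is the probability that the hashed messages agree on $m$ randomly chosen sensors.

**Lemma 5.** *For $1\le k\le S/2$ and any measurable choice $q=q(g)$,*

$$\mathbb E\,g^\top K_k[q]g\le2\,\mathbb E\,g^\top\Pi_{2k}[q]g+CnM\sqrt k.$$

*Proof.* See the Appendix. □

The next proposition is the central estimate of the paper.

**Proposition 6.** *Let $m_1,\dots,m_J$ be integers with $2^j\le m_j<2^{j+1}$ and $m_J\le S/2$. For any measurable choice $q=q(g)$,*

$$\sum_{j=1}^J2^{-j}\,\mathbb E\,g^\top\Pi_{m_j}[q]g\le CnM.$$

*Proof.* See the Appendix. □

Lemma 4 alone bounds each term of this sum by $CnM$. The proposition gives the same bound for the whole sum, however many terms it has.

### 3.3 Estimation error bounds

We proceed in three steps:

1. We bound the Rademacher complexity from above, using Proposition 6.
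2. We construct a distribution that attains this bound.
3. We convert both estimates into statements about the risk.

**Step 1:** The upper bound holds for every configuration of sample points.

**Proposition 7.** *(a) If $K$ is isotropic, then $\overline R_n\le CB\Psi_n$.*

*(b) If $K$ is label-invariant and $a_A=0$ for $|A|>p$, where $1\le p\le S$, then*

$$\overline R_n\le CB\Big(\sum_Aa_A\nu_{|A|}\Big)^{1/2}\le CB\Psi_n\sqrt{2+\log p}.$$

*Proof.* (a) By (3), it suffices to show that $\Gamma(K)\le Cn^2\Psi_n^2$. Write $K=\sum_k\alpha_kK_k$, where $\alpha_k=\sum_{|A|=k}a_A$. Put $k_*=\lceil\min\{n/M,S/4\}\rceil$, so that $\nu_S\le4\nu_{k_*}$. By (6), the orders $k=0$ and $k\ge k_*$ contribute at most

$$Cn^2(T_0\nu_0+T_{k_*}\nu_S)\le Cn^2\Psi_n^2.$$

For $1\le k<k_*$, we have $k<S/4$ and $1+kM\le n$. Hence $T_k\le n\Psi_n^2/(kM)$. Let $q(g)$ attain the maximum in $\Gamma(K)$, and put $e_k=\mathbb E\,g^\top K_k[q]g\ge0$. Divide the range $1\le k<k_*$ into the blocks $2^{j-1}\le k<2^j$, and let $k_j$ maximize $e_k$ within block $j$. Then

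$$\sum_{1\le k<k_*}\alpha_ke_k\le\sum_jT_{2^{j-1}}e_{k_j}\le\frac{2n\Psi_n^2}{M}\sum_j2^{-j}e_{k_j}.$$

By Lemma 5 and Proposition 6 with $m_j=2k_j$, the last sum is at most $CnM$.

(b) The first inequality follows from (3) and (6). Since $k\mapsto\nu_k$ is concave and nonnegative, $\nu_k-\nu_{k-1}\le\nu_k/k$. Summation by parts gives

$$\sum_Aa_A\nu_{|A|}=T_0\nu_0+\sum_{k=1}^pT_k(\nu_k-\nu_{k-1})\le\Psi_n^2(2+\log p).\qquad\square$$

**Step 2:** Say that a class *shatters* a list $x_1,\dots,x_d$ *with gaps* $\Delta_i\ge0$ if there are numbers $c_i$ with the following property. For each $s\in\{-1,+1\}^d$, some $f$ in the class satisfies $f(x_i)=c_i+s_i\Delta_i$ for all $i$.

Suppose that this holds with $d\le n$, and let $X=x_I$ with $I$ uniform on $[d]$. Then the class has Rademacher complexity

$$R_n\ge\overline\Delta\sqrt{d/n},\qquad\text{where }\ \overline\Delta=\frac1d\sum_i\Delta_i.\tag{7}$$

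To see this, let $N_i$ be the sum of the Rademacher signs of the samples with index $i$. Choosing $s_i=\operatorname{sign}N_i$ gives $R_n\ge(2/n)\sum_i\Delta_i\mathbb E|N_i|$. We have $\mathbb EN_i^2=n/d\ge1$ and $\mathbb EN_i^4\le4(n/d)^2$. Hölder's inequality then gives $\mathbb E|N_i|\ge\frac12\sqrt{n/d}$, which proves (7).

**Proposition 8.** *If $K$ is label-invariant, then $\mathcal F_0$ shatters a list of $d\le n$ points with $\overline\Delta\sqrt{d/n}\ge B\Psi_n/12$. In particular, $\sup_PR_n(\mathcal F)\ge B\Psi_n/12$.*

*Proof.* Let $k$ attain the maximum in Definition 3. If $k=0$, use a single point with gap $B\kappa$.

Otherwise, assign the sensors independently to groups $\mathcal S_1,\dots,\mathcal S_k$. Each sensor joins any given group with probability $1/(2k)$, and joins no group with probability $1/2$. Let $z_0=(1,\dots,1)$, and let $z_j$ equal $2$ on $\mathcal S_j$ and $1$ elsewhere. Put $v=\sum_{j=1}^k(\Phi(z_0)-\Phi(z_j))$.

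Expand $\|v\|^2$ by (2). In the feature space of each $\rho_A$, project onto the unit feature vector of $z_0$. This gives

$$\|v\|^2\ge\sum_Aa_A\Big(\sum_{j=1}^k\big(1-\rho_A(z_0,z_j)\big)\Big)^2.$$

Each term $1-\rho_A(z_0,z_j)$ is nonnegative, and it is at least $1$ when $|A\cap\mathcal S_j|$ is odd. For $|A|\ge k$, this event has probability $\frac12(1-(1-1/k)^{|A|})>0.3$. By Jensen's inequality, some choice of groups has $\|v\|\ge0.3k\sqrt{T_k}$. Fix these groups and take $w=Bv/\|v\|$.

For $j\in[k]$ and $2\le m\le M$, let $x_{j,m}$ equal $m$ on $\mathcal S_j$ and $1$ elsewhere. Set $q^t(1)=1$ for all $t$. For each pair $(j,m)$ separately, we may set $q^t(m)=1$ for all $t\in\mathcal S_j$, or set $q^t(m)=2$ for all $t\in\mathcal S_j$. Then $q(x_{j,m})$ equals $z_0$ or $z_j$, respectively.

These points are therefore shattered with gaps $|\gamma(z_0)-\gamma(z_j)|/2$, whose average is at least $0.15B\sqrt{T_k}$. Keep the $d=\min\{n,k(M-1)\}$ points with the largest gaps. Since $d/n\ge\nu_k/3$, the claim follows. □

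**Step 3:** We can now state the main result.

**Theorem 9.** *Let $K$ be any isotropic kernel, with $M,L\ge2$ and $S,n\ge1$. Then*

$$\tfrac1{12}B\Psi_n\le\sup_PR_n(\mathcal F)\le CB\Psi_n.$$

*Moreover, the following statements hold.*

*(a) Let $\epsilon_n=C\ell B\Psi_n+\ell B\kappa\sqrt{2\log(2/\delta)/n}$. For every $P$, with probability at least $1-\delta$, all pairs $(Q,w)$ satisfy $|\mathcal R(Q,w)-\widehat{\mathcal R}(Q,w)|\le\epsilon_n$. On this event,*

$$\widehat{\mathcal R}^*-\epsilon_n\;\le\;\inf_{Q,w}\mathbb E\,\phi(Y\gamma(Z))\;\le\;\widehat{\mathcal R}^*+\epsilon_n,\tag{8}$$

*and every empirical risk minimizer has risk at most $\mathcal R^*+2\epsilon_n$.*

*(b) Suppose that $\phi$ is convex, nonincreasing and differentiable at $0$. For every $B$, there is a distribution $P$ with*

$$\mathbb E\sup_{Q,w}|\mathcal R(Q,w)-\widehat{\mathcal R}(Q,w)|\ge|\phi'(0)|\,B\Psi_n/48.$$

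*(c) Suppose that $\phi$ is the hinge loss and $B\kappa\le1$. Then $\mathcal R^*-\mathbb E\widehat{\mathcal R}^*\ge B\Psi_n/24$ for some $P$. Furthermore, every procedure that maps the sample to a pair $(\widehat Q,\widehat w)$ with $\|\widehat w\|\le B$ satisfies*

$$\sup_P\big[\mathbb E\,\mathcal R(\widehat Q,\widehat w)-\mathcal R^*\big]\ge B\Psi_n/240.$$

*Proof.* The first display follows from Propositions 7 and 8. Part (a) then follows from Lemma 1.

(b) Draw $X$ uniformly from the list in Proposition 8, and let $Y$ be an independent uniform sign. Put $\psi(a)=(\phi(-a)-\phi(a))/2$. Convexity and monotonicity give $\psi'\ge|\phi'(0)|/2$ almost everywhere. For $f=\gamma\circ q$, we have $\mathcal R(q,w)=\mathcal R(q,-w)$ and

$$\widehat{\mathcal R}(q,-w)-\widehat{\mathcal R}(q,w)=\frac2n\sum_iY_i\psi(f(X_i)).$$

The expected supremum is therefore at least $\frac12R_n(\psi\circ\mathcal F_0)$. The class $\psi\circ\mathcal F_0$ shatters the same list with gaps at least $|\phi'(0)|\Delta_i/2$. Now apply (7).

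(c) In this case $\phi(y\gamma(z))=1-y\gamma(z)$ for every admissible $\gamma$. Under the distribution used in (b), $\mathcal R^*=1$ and $\mathbb E\widehat{\mathcal R}^*=1-R_n(\mathcal F)/2$. This proves the first claim.

For the second claim we use a hypercube prior, as in Assouad's method. Let $x_1,\dots,x_n$ attain $\overline R_n$, and draw uniform signs $s_1,\dots,s_n$. Given $s$, take $I$ uniform on $[n]$, $X=x_I$ and $\mathbb E[Y|I]=s_I/4$. The prior mean of $1-\mathcal R^*$ is then $\overline R_n/8$.

We may reveal the sample indices to the procedure. Let $N_i$ be the sum of the labels observed at index $i$. The posterior mean of $s_i$ is $\tanh(\vartheta N_i)$, where $\vartheta=\operatorname{artanh}(1/4)<0.26$. The joint law of the $N_i$ is invariant under changes of their signs, and $|\tanh(\vartheta N_i)|\le\vartheta|N_i|$. The contraction principle, followed by symmetrization conditionally on $s$, gives

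$$\begin{aligned}\mathbb E[1-\mathcal R(\widehat Q,\widehat w)]&\le\frac1{4n}\mathbb E\sup_{f\in\mathcal F}\sum_i\tanh(\vartheta N_i)f(x_i)\\&\le\frac\vartheta4\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_iY_if(X_i)\;\le\;\frac\vartheta4\Big(\frac{\overline R_n}8+\overline R_n\Big).\end{aligned}$$

The mean excess risk is thus at least $\overline R_n/20$, which is at least $B\Psi_n/240$. □

**Remarks:** In Theorem 8 of [11], the lower bound corresponding to (8) is centered at the empirical optimum over $\mathcal F$. The resulting interval need not shrink as $n$ grows. For example, take $S=1$, $M=3$, $L=2$, $B=2$, the kernel $\mathbb I[z=z']$ and the logistic loss. Let $X$ be uniform, with conditional log-odds $-1,0,1$. Then $\mathcal F$ contains the unique minimizer of the logistic risk, whereas every function in $\mathcal F_0$ takes at most two values. In contrast, the width of (8) tends to zero, and part (c) shows that its order cannot be improved.

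## 4 Examples

We now evaluate $\Psi_n$ for several kernels, and then show that both symmetries in Theorem 9 are needed. It is convenient to regard $A$ as a random set with probabilities $a_A/\kappa^2$.

**Count kernels:** Let $K=(\sum_t\mathbb I[z^t=z'^t])^p$ with $1\le p\le S$. The cases $p=1,2$ are the count kernels of [11]. Since $\mathbb I[a=b]=1/L+(1-1/L)\rho(a,b)$, the set $A$ is obtained by drawing $p$ sensors with replacement and keeping each distinct one with probability $1-1/L$. Thus $|A|\le p$ and $\mathbb E|A|\ge p/4$, so that $\mathbb P(|A|\ge p/8)\ge1/8$. It follows that $\Psi_n^2\asymp\kappa^2\min\{1,pM/n\}$.

The chain-structured second-order kernel in the experiments of [11] is not isotropic. Propositions 7(b) and 8 nevertheless determine its complexity, which has order $B\kappa\min\{1,\sqrt{M/n}\}$.

**Exponential kernels:** Let $K=e^{-\theta d_H}$ with $1/S\le\theta\le1$. Then $|A|$ is binomial with parameters $S$ and $(1-e^{-\theta})(1-1/L)$. The Markov and Paley–Zygmund inequalities give $\Psi_n^2\asymp\min\{1,\theta SM/n\}$.

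**Polynomial spectral tails:** Let $K$ be isotropic with $T_k=\kappa^2(1+k)^{-\alpha}$. The rates follow directly from Definition 3 and are listed in Table 1. At $\alpha=1$ and $n\ge2MS$, the sum in Proposition 7(b) exceeds $\Psi_n^2$ by a factor of order $\log(2S)$. This is the factor that Proposition 6 removes.

| Kernel | Range | Order of $\sup_PR_n(\mathcal F)/(B\kappa)$ |
|---|---|---|
| Count, order $p$ | $n\ge pM$ | $\sqrt{pM/n}$ |
| Exponential | $n\ge\theta SM$ | $\sqrt{\theta SM/n}$ |
| Tail exponent $\alpha\ge1$ | $n\ge M$ | $\sqrt{M/n}$ |
| Tail exponent $0<\alpha<1$ | $M\le n\le MS$ | $(M/n)^{\alpha/2}$ |
| Tail exponent $0<\alpha<1$ | $n\ge MS$ | $\sqrt{MS^{1-\alpha}/n}$ |

Table 1: Rates given by Theorem 9. In every row, the earlier bound (1) is $\sqrt{MS\log L/n}$.

**Kernels without sensor symmetry:** Let $S=2^{J+1}$ and $n\ge2MS$. Take disjoint sets $A_1,\dots,A_J$ with $|A_j|=2^j$, and let $K=\sum_j2^{-j}\rho_{A_j}$. Then $\Psi_n^2\asymp M/n$.

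On each block $A_j$, independently, use the distribution that Proposition 8 provides for $\rho_{A_j}$. Put $\xi_j=\max_q(\sigma^\top\rho_{A_j}[q]\sigma)^{1/2}$, so that $\mathbb E\xi_j\ge\sqrt{2^jMn}/24$. The quantizers on different blocks can be optimized separately. Hence

$$R_n(\mathcal F)=\frac{2B}n\,\mathbb E\Big(\sum_j2^{-j}\xi_j^2\Big)^{1/2}\ge\frac{2B}n\Big(\sum_j2^{-j}(\mathbb E\xi_j)^2\Big)^{1/2}\ge\frac B{12}\sqrt{\frac{JM}n}.$$

The logarithm in Proposition 7(b) is therefore necessary.

**Kernels without label invariance:** Let $S\ge2$, $L\le M$ and $b=\lfloor\log_2L\rfloor$. Identify $2^b$ of the messages with bit strings of length $b$. Let $\gamma_0(z)\in\{-1,+1\}$ be the parity of the bits in position $z^S$ of $z^1,\dots,z^{S-1}$, with arbitrary signs where this is undefined. Put $K(z,z')=\gamma_0(z)\gamma_0(z')$.

Consider the points at which one sensor $t<S$ observes some $m\ge2$, sensor $S$ observes some $i\le b$, and all other sensors observe $1$. Set $q^S(i)=i$, and let $q^t(1)$ be the zero string for $t<S$. The sign at the point $(t,m,i)$ is then determined by bit $i$ of $q^t(m)$. These $(S-1)(M-1)b$ points are thus shattered with gaps $B$. By (7), the rate (1) is attained for this kernel once $n$ is at least the number of points.

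## 5 Conclusions

We have determined the worst-case estimation error of kernel-based decentralized detection for every isotropic fusion kernel. The cost of learning the quantizers is governed by the spectral tails of the kernel. For count kernels of fixed order, the required sample size is proportional to the size of a single sensor's observation alphabet, with $B\kappa$ and the accuracy held fixed.

Several questions remain. For general label-invariant kernels, our bounds can differ by a factor $\sqrt{\log S}$, and an exact formula would have to reflect how the interacting sets overlap. Our lower bound on uniform deviations holds for every $B$, but the minimax bound covers only the hinge loss with $B\kappa\le1$. Clipped or strongly convex losses may allow smaller excess risk. Finally, the uniform bound applies to the output of any algorithm, including that of [11], but we have not addressed the cost of computing an empirical risk minimizer.

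## Appendix

**Proof of Lemma 4:** For a fixed symmetric matrix $W$ and $y>0$, the standard tail bound for Gaussian quadratic forms ([9]; see also [2, Example 2.12]) states that

$$\mathbb P\big(g^\top Wg-\operatorname{tr}W>2\|W\|_F\sqrt y+2\|W\|_{\rm op}\,y\big)\le e^{-y}.$$

Condition on $\omega$ and take a union bound over the possible matrices. This gives a random variable $\Xi\ge0$ with $\mathbb P(\Xi>y)\le e^{-y}$ such that the selected matrix satisfies

$$g^\top Wg-\operatorname{tr}W\le2\|W\|_F\sqrt{\beta+\Xi}+2\|W\|_{\rm op}(\beta+\Xi).$$

The right side is at most $4\|W\|_F(\beta+\Xi)$, so (a) follows from the Cauchy–Schwarz inequality.

For (b), take $W=\sum_{E\in\mathcal E}\mathbf 1_E\mathbf 1_E^\top$ and $\mu=\max_{E\in\mathcal E}|E|$. Then $\operatorname{tr}W\le n$, $\|W\|_{\rm op}=\mu\le n$ and $\|W\|_F^2\le n\mu$. Hence $g^\top Wg\le2n+3\mu\beta+3n\Xi$, and we take expectations. □

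**Proof of Lemma 5:** Draw $2k$ distinct sensors uniformly at random, arranged in pairs $(t_l,t_l')$ for $l\in[k]$. Draw independent maps $u_t$ as in (4). For an entry $(i,i')$, put $r_t=\langle u_t(q^t(x_i^t)),u_t(q^t(x_{i'}^t))\rangle$ and

$$W^0_{ii'}=\prod_{l=1}^k\frac{r_{t_l}+r_{t_l'}}2,\qquad W^\pm_{ii'}=\prod_{l=1}^k\frac{(1\pm r_{t_l})(1\pm r_{t_l'})}4.$$

Given $g$, the expectations of $W^0$ and $W^+$ are $K_k[q]$ and $\Pi_{2k}[q]$.

Fix an entry. Condition on $g$ and on the set of $2k$ sensors, so that the pairing remains uniform. Call a sensor $t$ *discordant* if $q^t(x_i^t)\ne q^t(x_{i'}^t)$. Let $N$ be the number of discordant sensors among the $2k$.

Suppose that $L\ge3$, and let $W=W^0-W^+$. Then $W_{ii'}=0$ unless some pair has two discordant members, an event of probability at most $N^2/k$. Given the pairing, the $k$ factors in each product are independent and bounded by $1$ in absolute value. At least $N/2$ pairs contain a discordant sensor. For such a pair:

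- the factor in $W^+$ has second moment at most $1/2$;
- the factor in $W^0$ has second moment at most $1/2$ if exactly one member is discordant;
- the factor in $W^0$ has second moment at most $\frac12(1+(L-1)^{-2})\le5/8$ if both are.

The conditional second moment of $W_{ii'}$ is thus at most $4N^2(5/8)^{N/2}/k\le C/k$.

Suppose that $L=2$, so that $r_t=\pm1$, and let $W=W^0-W^+-(-1)^kW^-$. Then $W_{ii'}=0$ when $N=0$ or $N=2k$. In the other cases $|W_{ii'}|\le1$, and the entry is nonzero only if $N=2m$ and the discordant sensors are paired with one another. This event has probability $\binom km/\binom{2k}{2m}\le1/\binom km\le1/k$.

Still for $L=2$, group the indices $i$ by their pattern $v\in\{-1,+1\}^{2k}$ of messages on the chosen sensors. Let $G_v$ be the sum of the $g_i$ in group $v$. Then

$$|g^\top W^-g|=\Big|\sum_vG_vG_{-v}\Big|\le\sum_vG_v^2=g^\top W^+g.$$

In both cases, $g^\top W^0g\le2g^\top W^+g+g^\top Wg$, with $\operatorname{tr}W=0$ and $\mathbb E\|W\|_F^2\le Cn^2/k$. Given the ordered sensors and the maps $u_t$, the matrix $W$ takes at most $4^{2kM}$ values. Lemma 4(a) gives $\mathbb E\,g^\top Wg\le CnM\sqrt k$. □

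**Proof of Proposition 6:** Draw independent maps $h_t$ as in (5), and condition on them throughout. Then $b^t=h_t\circ q^t$ is a function of $g$ with at most $4^M$ possible values.

Let $t_1,\dots,t_S$ be a uniformly random ordering of the sensors, independent of $g$. Write $\eta_m=(t_l,b^{t_l})_{l\le m}$ for the *history* up to position $m$. Let $\mathcal P_0=\{[n]\}$. For $j\ge1$, let $\mathcal P_j$ partition the indices $i\in[n]$ according to the vector $(b^{t_l}(x_i^{t_l}))_{l\le m_j}$. These partitions are nested, and $\mathcal P_j$ is determined by $\eta_{m_j}$. By (5), it suffices to prove that

$$\mathbb E\sum_{j=1}^J2^{-j}F_j^2\le CnM,\qquad\text{where }\ F_j=\Big(\sum_{V\in\mathcal P_j}G(V)^2\Big)^{1/2}.\tag{9}$$

*Part 1: Heavy and light cells.* Regard the cells of $\mathcal P_j$ as the nodes at level $j$ of a tree. Order disjoint sets by their least elements. The *heavy* child $V^\circ$ of a node $V$ is its first child of maximal size. The other children are *light*, and each has size at most $|V|/2$.

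Since $G(V^\circ)=G(V)-G(V\setminus V^\circ)$, the triangle inequality gives $F_j\le F_{j-1}+D_j$, where

$$D_j^2=\sum_{V\in\mathcal P_{j-1}}G(V\setminus V^\circ)^2+\sum_{V\in\mathcal P_j\text{ light}}G(V)^2.$$

Therefore

$$2^{-j/2}F_j\le2^{-j/2}F_0+\sum_{1\le j'\le j}2^{-(j-j')/2}\,2^{-j'/2}D_{j'}.$$

Young's convolution inequality yields

$$\sum_j2^{-j}F_j^2\le CF_0^2+C\sum_j2^{-j}D_j^2,\qquad\text{with }\ \mathbb EF_0^2=n.\tag{10}$$

The *rank* of a light node is the number of light nodes on its path from the root, itself included. A nonempty set $V\setminus V^\circ$ is given the common rank and level of the light children of $V$.

Fix one of the two kinds of sets appearing in $D_j^2$. Let $\mathcal E_{j,r}$ be the family of sets of that kind with level $j$ and rank $r$. It is determined by $\eta_{m_j}$, and it is empty if $j<r$. Each index enters its $r$-th light node at most once. Consequently, for fixed $r$, the sets in $\bigcup_j\mathcal E_{j,r}$ are pairwise disjoint. Put

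$$\Sigma_r=\mathbb E\sum_j2^{-j}\sum_{E\in\mathcal E_{j,r}}G(E)^2.$$

Lemma 4(b) with $\beta=m_jM\log4$, together with disjointness, gives $\Sigma_r\le CnM$ for every $r$. We show that, for $r$ above a universal constant $r_0$,

$$\Sigma_r\le Cr\,2^{-r/4}\,nM.\tag{11}$$

Summing over $r$ and over the two kinds of sets in (10) then proves (9).

*Part 2: Exposing regions.* Fix $r\ge r_0$, and put $s=\lfloor r/2\rfloor$ and $\lambda=2^{-r/4}$. Call the light nodes of rank $s$ *regions*. Regions are pairwise disjoint and have size at most $2^{-s}n$. Every set in $\mathcal E_{j,r}$ lies in a unique region, whose level is at most $j-s$.

Split the levels $r\le j\le J$ into residue classes modulo $s$. From now on, $j$ ranges over one such class.

Call $E\in\mathcal E_{j,r}$ *large* if $|E|\ge2^{-j}n$. Call it *exceptional* if it is large and

$$G(E)^2>\lambda2^jM|E|.\tag{12}$$

We visit the levels in increasing order. Level $j$ is *active* if it has an exceptional set whose region has not yet been exposed. In that case, let $E_j$ be the first such set, *expose* its region $\Omega_j$, and put $\zeta_j=(g_i\mathbb I[i\in\Omega_j])_{i\le n}$. We record two positions in a variable $U_j$:

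- the position of $\Omega_j$ among the regions of level at most $j-s$ and size at least $2^{-j}n$;
- the position of $E_j$ among the large sets of $\mathcal E_{j,r}$.

At all other levels, put $U_j=0$ and $\zeta_j=0$. Each position lies in $[2^j]$, so $U_{\le j}$ takes at most $e^{3j^2}$ values. The region $\Omega_j$ is determined by $(\eta_{m_{j-s}},U_j)$, and the set $E_j$ by $(\eta_{m_j},U_j)$.

Let $N_{\rm act}$ be the number of active levels. We will prove that

$$\mathbb EN_{\rm act}\le C/\lambda.\tag{13}$$

Write $H$ for entropy and $I$ for mutual information. For a $\sigma$-field $\mathcal A$, define the potential

$$\Lambda(\mathcal A)=\frac1S\sum_{t=1}^SH(b^t\mid\mathcal A)\in[0,M\log4].$$

It does not increase when $\mathcal A$ is enlarged. Put

$$\mathcal A_j=\sigma(\eta_{m_j},U_{\le j},\zeta_{\le j}),\qquad\mathcal G=\mathcal A_{j-s}\vee\sigma(U_j),\qquad I_j=I(\zeta_j;\eta_{m_j}\mid\mathcal G),$$

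and let $p_j$ be the probability that level $j$ is active. Parts 3 and 4 establish, respectively,

$$I_j\ge p_j\lambda2^jM/4-1,\tag{14}$$

$$I_j\le2m_j\big[\Lambda(\mathcal A_{j-s})-\Lambda(\mathcal A_j)\big]+CMj^22^{j/2}.\tag{15}$$

Combine these inequalities, divide by $2^jM$, and use $m_j<2^{j+1}$. On summing over the residue class, the nonnegative differences of potentials telescope and the error terms are summable. This gives (13).

*Part 3: Proof of (14).* Assume that $p_j>0$. The event that $j$ is active belongs to $\mathcal G$. Draw $\eta'$ from the conditional law of $\eta_{m_j}$ given $\mathcal G$, using fresh randomness. When $j$ is active, let $E'$ be the set determined by $(\eta',U_j)$. Almost surely, it is a nonempty subset of $\Omega_j$. Let $\pi$ be the conditional probability, given $\mathcal G$, that $j$ is active and $E'$ satisfies (12).

Condition on $\mathcal G$, with $j$ active. The event that the designated set satisfies (12) has probability one under the joint law of $(\zeta_j,\eta_{m_j})$. It has probability $\pi$ under the product of the two marginal laws. The data processing inequality and Jensen's inequality give

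$$I_j\ge\mathbb E\big[\mathbb I[j\text{ active}]\log(1/\pi)\big]\ge p_j\log\frac{p_j}{\mathbb E\pi}.\tag{16}$$

To bound $\mathbb E\pi$, condition only on $t_1,\dots,t_{m_{j-s}}$, which leaves $g$ standard Gaussian. The pair $(\eta_{m_{j-s}},U_{\le j})$ then takes at most $\exp(2^{j-s+1}M\log4+3j^2)$ values.

Fix a value $v$ for which $j$ is active. It determines the region $\Omega_v$ exposed at level $j$, as well as the regions exposed earlier. Let $O_v$ be the union of the earlier regions, which is disjoint from $\Omega_v$. On the event that the value is $v$, the set $E'$ is drawn from a distribution on nonempty subsets of $\Omega_v$ that depends only on $(g_i)_{i\in O_v}$.

Extend this distribution measurably to all values of $(g_i)_{i\in O_v}$. Let $E'_v$ be drawn from it, whether or not the value $v$ occurs. Then $E'_v$ is independent of $(g_i)_{i\in\Omega_v}$, so $G(E'_v)/\sqrt{|E'_v|}$ is standard normal. The probability that $v$ occurs and $E'$ satisfies (12) is therefore at most $2\exp(-\lambda2^jM/2)$. Summing over $v$ gives

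$$\mathbb E\pi\le2\exp\big(2^{j-s+1}M\log4+3j^2-\lambda2^jM/2\big)\le\exp(-\lambda2^jM/4).$$

The last step holds when $r_0$ is large enough, because $2^{-s}\le\sqrt2\,\lambda^2$ and $\lambda2^j\ge2^{3j/4}$. Substituting into (16) and using $p_j\log p_j\ge-1$ proves (14).

*Part 4: Proof of (15).* We first record a continuity estimate. Suppose that the laws of $(b,\xi)$ and $(b',\xi')$ are within $\varepsilon$ in total variation, and that $b,b'$ take values in a set of size $4^M$. Then

$$|H(b\mid\xi)-H(b'\mid\xi')|\le2^{1-j}+\varepsilon(M\log4+j).\tag{17}$$

Indeed, conditional entropy is the smallest expected logarithmic loss of a predictor. Mix the optimal predictor for either law with the uniform distribution, giving the latter weight $2^{-j}$. This raises the loss by at most $2^{1-j}$ and confines it to $[0,M\log4+j]$. Evaluating the mixed predictor under the other law gives (17).

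For $m_{j-s}<l\le m_j$, put $\mathcal G_l=\mathcal G\vee\sigma(\eta_{l-1})$ and $\mathcal G_l^+=\mathcal G_l\vee\sigma(\zeta_j)$. The chain rule gives

$$I_j=\sum_l\Big[I(\zeta_j;t_l\mid\mathcal G_l)+H(b^{t_l}\mid\mathcal G_l,t_l)-H(b^{t_l}\mid\mathcal G_l^+,t_l)\Big].\tag{18}$$

Conditioning on $U_{\le j}$ can bias the choice of $t_l$. To measure this bias, let

$$\mathcal W_l=\sigma(g,t_{<l},U_{\le j}),\qquad\delta_l=I(t_l;U_{\le j}\mid g,t_{<l}).$$

We have $\mathcal G_l^+\subseteq\mathcal W_l$, because the regions exposed up to level $j$ are determined by $\eta_{m_{j-s}}$ and $U_{\le j}$. Also,

$$\delta_l=\log(S-l+1)-H(t_l\mid\mathcal W_l),\qquad\sum_l\delta_l\le H(U_{\le j})\le3j^2.$$

The first term in the bracket of (18) equals $H(t_l\mid\mathcal G_l)-H(t_l\mid\mathcal G_l^+)$, and so is at most $\delta_l$.

Let $\tilde t$ be uniform on the sensors outside $\{t_1,\dots,t_{l-1}\}$, conditionally on $\mathcal W_l$. The relative entropy of the law of $(g,t_{<l},U_{\le j},t_l)$ with respect to that of $(g,t_{<l},U_{\le j},\tilde t)$ is $\delta_l$. By Pinsker's inequality and (17), replacing $t_l$ by $\tilde t$ changes each of the two conditional entropies in (18) by at most

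$$2^{1-j}+\sqrt{\delta_l}\,(M\log4+j).$$

The sensors $t_1,\dots,t_{l-1}$ and their maps $b^t$ are $\mathcal G_l$-measurable, so they contribute no conditional entropy. After the replacement, the difference of the two entropies therefore equals

$$\frac S{S-l+1}\big[\Lambda(\mathcal G_l)-\Lambda(\mathcal G_l^+)\big]\le2\big[\Lambda(\mathcal A_{j-s})-\Lambda(\mathcal A_j)\big].$$

Here we used $l\le S/2$ and $\mathcal A_{j-s}\subseteq\mathcal G_l\subseteq\mathcal G_l^+\subseteq\mathcal A_j$. Finally, $\sum_l\sqrt{\delta_l}\le\sqrt{3j^2m_j}$ by the Cauchy–Schwarz inequality. Summing over $l$ proves (15).

*Part 5: Proof of (11).* By disjointness, the large sets that are not exceptional contribute at most $\lambda Mn$ to $\Sigma_r$.

Let $\mathcal E'_j$ consist of the remaining sets of $\mathcal E_{j,r}$. There are at most $2^j$ large sets at level $j$. Hence, given the ordering of the sensors, $\mathcal E'_j$ takes at most $4^{Mm_j}2^{2^j}$ values. Let $\mu_j$ be the largest size of an exceptional set at level $j$, or zero if there is none. Lemma 4(b) gives

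$$2^{-j}\,\mathbb E\sum_{E\in\mathcal E'_j}G(E)^2\le C2^{-j}nM+CM\,\mathbb E\mu_j.$$

At an active level, $\mu_j\le2^{-s}n$. At an inactive level, every exceptional set lies in an exposed region. These sets are disjoint across levels, and the exposed regions have total size at most $2^{-s}nN_{\rm act}$. Therefore $\sum_j\mu_j\le2^{1-s}nN_{\rm act}$.

By (13), the contribution of one residue class to $\Sigma_r$ is at most

$$CnM\big(\lambda+2^{-r}+2^{-s}/\lambda\big)\le C\lambda nM.$$

There are at most $r$ residue classes. This proves (11), and with it the proposition. □

## References

[1] A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems*, 2018.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh. New generalization bounds for learning kernels. arXiv:0912.3309, 2009. Conference version in *Proceedings of the ICML*, 2010.

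[4] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

[5] J. Guo, R. G. Raj, D. J. Love, and C. G. Brinton. Nonparametric decentralized detection and sparse sensor selection via multi-sensor online kernel scalar quantization. arXiv:2205.10681, 2022.

[6] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.

[7] Z. Hussain, J. Shawe-Taylor, and M. Marchand. A note on improved loss bounds for multiple kernel learning. arXiv:1106.6258.

[8] P. K. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

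[11] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Decentralized detection and classification using kernel methods. Technical Report 658, Department of Statistics, University of California, Berkeley, 2004.

[12] X. Nguyen, M. J. Wainwright, and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37:876–904, 2009.

[13] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

[14] J. R. Roche, R. W. Yeung, and K. P. Hau. Symmetrical multilevel diversity coding. *IEEE Transactions on Information Theory*, 43:1059–1064, 1997.

[15] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*, 2016.

[16] Y. Seldin and N. Tishby. Multi-classification by categorical features via clustering. In *Proceedings of the ICML*, 2008.

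[17] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[18] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *Proceedings of COLT*, 2006.

[19] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*, pages 297–344. JAI Press, 1993.

[20] W. Wang, Y. Liang, E. P. Xing, and L. Shen. Nonparametric decentralized detection and sparse sensor selection via weighted kernel. *IEEE Transactions on Signal Processing*, 64, 2016.

[21] Y. Ying and C. Campbell. Generalization bounds for learning the kernel problem. In *Proceedings of COLT*, 2009.
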